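\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Seen}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Qn}{\mathcal{Q}^{\mathsf{nat}}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\mis}{\mathsf{mis}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\qhat}{\widehat{q}}
\newcommand{\Mhat}{\widehat{M}}

\title{\bf The price of competing with natural estimators\\ in total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ observations from a stationary process on a finite alphabet, and an oracle that knows the stationary distribution but must give equal probability to symbols that occur equally often. Nakul, Muthukumar and Pananjady showed that, under exponential $\alpha$-mixing, the total variation error $\OPT$ of this oracle can be matched up to a factor $2$ and a vanishing remainder. We determine how far this can be improved. For every fixed exponential mixing rate, the optimal factor is $3/2$. No estimator achieves a smaller factor even on i.i.d.\ data, in contrast with the factor $1$ known for KL divergence. When the mixing time $\tau\ll n^{1/3}$ and the alphabet size $k\ge n$ vary with $n$, the optimal factor takes exactly the values $1$, $3/2$ and $2$, with transitions at $\tau k\asymp n\log n$ and $\tau\asymp\log n$. For $\log n\ll\tau\ll n^{1/3}$, the best guarantee is $2\,\OPT-\OPT^2$, in the sense that the minimax remainder at any factor $\gamma\in[0,2]$ converges to $(2-\gamma)^2/4$.
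\end{abstract}

\section{Introduction}

A distribution cannot be estimated consistently when its alphabet is larger than the sample. One can still ask an estimator to do nearly as well as an oracle with extra knowledge. A standard benchmark, due to Orlitsky and Suresh~\cite{OS}, is the best \emph{natural} estimator: it may use the true distribution, but it must treat symbols of equal frequency alike. For i.i.d.\ samples and KL divergence, they showed that variants of the Good--Turing estimator~\cite{Good} match this benchmark with factor $1$, up to a remainder that vanishes uniformly in the alphabet size. Refinements for KL divergence appear in~\cite{HO,HNSW}.

Less is known in total variation. Valiant and Valiant~\cite{VV} obtained factor $1$ for i.i.d.\ samples against a different oracle, which knows the probabilities only up to arbitrary relabeling and therefore cannot usefully place mass on unseen symbols. They also observed that Good--Turing schemes can lose a factor of two, because they use the mean probability in a frequency class where the median is called for. Optimal factors in total variation have been determined when the benchmark is a class of densities fixed in advance~\cite{BKM}, but the class of natural estimators depends on the sample.

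The closest work is that of Nakul, Muthukumar and Pananjady~\cite{NMP}. Building on~\cite{PMT}, they estimate the stationary mass of every frequency class of an exponentially $\alpha$-mixing process. Their Lemma~1 converts this into a total variation guarantee against the best natural estimator, with factor $2$, and they point out the discrepancy with the factor $1$ in KL divergence. Later work on dependent data concerns scalar functionals such as the missing mass~\cite{NMP26,Sko}. We know of no earlier guarantee with a factor below $2$ for this benchmark on arbitrary alphabets, and of no earlier result ruling out factor $1$.

In this paper we find the optimal factor. It is governed by the number of frequency classes whose internal shape cannot be learned. If there are none, the factor is $1$. If the unseen symbols form the only such class, it is $3/2$. If dependence creates a second such class, it is $2$.

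\subsection*{Contributions and organization}
\begin{itemize}
\item Theorem~\ref{thm:main} attains factor $3/2$ for every fixed exponential mixing rate, and shows that no smaller factor is possible even for i.i.d.\ sequences.
\item Theorem~\ref{thm:phase} locates the transitions between the factors $1$, $3/2$ and $2$ in terms of the mixing time and alphabet size.
\item Theorem~\ref{thm:curve} sharpens the inequality of~\cite{NMP} from $2\,\OPT$ to $2\,\OPT-\OPT^2$, and shows that no estimator improves on this curve once the mixing time is superlogarithmic.
\end{itemize}
We borrow two techniques. Learning a multiset of probabilities through moment matching and polynomial approximation follows~\cite{VV,HJW}. Obtaining indistinguishable Poisson mixtures by duality follows~\cite{WY}. The new ingredients are a two-dimensional projection rule, which produces the constant $3/2$, and the hard instances.

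Section~\ref{sec:setup} states the problem, Section~\ref{sec:method} defines the estimator, and Section~\ref{sec:results} presents the results. They are proved in Section~\ref{sec:proofs}, with auxiliary lemmas in the appendix.

\subsection*{Notation}
The count of a symbol $x$ in $X^n=(X_1,\ldots,X_n)$ is $N_x$. The frequency classes are $\X_\zeta=\{x:N_x=\zeta\}$, and $\Seen=\X\setminus\X_0$ is the set of seen symbols. We write $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$ and $[m]=\{1,\ldots,m\}$. The symbols $C$, $\lesssim$, $\asymp$ and $O(\cdot)$ involve universal constants unless a dependence is indicated. All logarithms are natural.

\section{Background and problem formulation}\label{sec:setup}

\subsection{Classes of processes}
Let $(X_i)$ be stationary and ergodic on a finite alphabet $\X$, with marginal $\pi$. Its mixing coefficient $\alpha(s)$ is the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $t$, $A\in\sigma(X_i:i\le t)$ and $B\in\sigma(X_i:i\ge t+s)$. We consider three classes.
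\begin{enumerate}
\item $\Pc_{\mathsf{iid}}$ contains all i.i.d.\ processes on finite alphabets.
\item $\Pc_{\mu,\rho}$, for $\mu>0$ and $\rho\in(0,1)$, contains all processes with $\alpha(s)\le\mu\rho^s$ for every $s\ge1$.
\item $\Pc_n(\tau,k)$, for an integer $\tau\ge1$, contains all exponentially $\alpha$-mixing processes with $\alpha(\tau)\le n^{-5}$ and $|\X|\le k$. We allow $k=\infty$.
\end{enumerate}
The condition $\alpha(\tau)\le n^{-5}$ is the hypothesis $\tau\ge\mathsf{t_{mix}}(n^{-5})$ of~\cite[Theorem~1]{NMP}. Estimators are told the alphabet. This is also needed in~\cite[Lemma~1]{NMP}, where mass is spread over the unseen symbols.

\subsection{The approximation factor}
Let $\Qn$ be the set of probability vectors on $\X$ that are constant on each $\X_\zeta$, and put
\[
\OPT=\min_{q\in\Qn}\TV(\pi,q),\qquad \TV(\pi,q)=\tfrac12\|\pi-q\|_1 .
\]
The \emph{minimax remainder} at factor $\gamma$ over a class $\Pc$ is
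\[
\Ec_n(\gamma;\Pc)=\inf_{\qhat}\ \sup_{\PP\in\Pc}\ \EE\big[\TV(\pi,\qhat(X^n))-\gamma\,\OPT\big].
\]
The infimum is over all estimators, including randomized and non-natural ones. The \emph{optimal factor} is the smallest $\gamma\ge1$ with $\limsup_n\Ec_n(\gamma;\Pc)\le0$.

Let $M^\pi_\zeta=\pi(\X_\zeta)$. Given a probability vector $\Mhat$ on the nonempty classes, its \emph{equal split} is the element of $\Qn$ that gives mass $\Mhat_\zeta$ to $\X_\zeta$. Lemma~1 of~\cite{NMP} says that the equal split $\qhat$ satisfies
\begin{equation}\label{eq:source}
\TV(\pi,\qhat)\le 2\,\OPT+\TV(\Mhat,M^\pi).
\end{equation}
Their Theorem~1 bounds the expectation of the last term by $C\sqrt{\tau\log(Cn)}\,n^{-1/6}$ on $\Pc_n(\tau,\infty)$.\footnote{Its proof bounds the total variation between a joint law and a product law by the $\alpha$-coefficient, a step that in general requires $\beta$-mixing. We do not use that theorem. Lemma~\ref{lem:holdout} proves directly a weaker rate, which suffices here.}

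\section{Methodology}\label{sec:method}

The estimator has two stages. It first builds a surrogate $v\in\mathbb{R}_+^{\X}$ whose entries on each seen class approximate those of $\pi$ as a multiset. It then chooses a natural distribution using $v$. We measure the quality of $v$ by
\[
W_\zeta(\pi,v)=\sup_{f\ 1\text{-Lipschitz}}\Big|\sum_{x\in\X_\zeta}\big(f(\pi_x)-f(v_x)\big)\Big|,\qquad W_+=\sum_{\zeta\ge1}W_\zeta .
\]
These quantities obey the triangle inequality, and $W_0+W_+\le\|\pi-v\|_1$.

\subsection{The projection rule}
For $q\in\Qn$, record the total overshoot and undershoot on the seen symbols:
\[
\Gamma_v(q)=\Big(\sum_{x\in\Seen}(q_x-v_x)_+,\ \sum_{x\in\Seen}(v_x-q_x)_+\Big)\in\mathbb{R}_+^2 .
\]
Although the loss is an $\ell_1$ distance, we minimize the \emph{Euclidean} norm of this pair:
\begin{equation}\label{eq:rule}
\qhat\in\operatorname*{arg\,min}_{q\in\Qn}\|\Gamma_v(q)\|_2 .
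\end{equation}
This is a convex program. The unseen symbols receive whatever mass is left over.

\subsection{The surrogate}\label{sec:surrogate}
Take $n$ large, fix an integer tuning parameter $1\le\tau\le\log n$, and set
\[
g=\lceil\log^2n\rceil,\quad B=\lfloor\sqrt n\rfloor,\quad b=\lfloor n/B\rfloor-g,\quad D=\lfloor(\log n)/32\rfloor,\quad \Lambda=16\tau\log n .
\]
Cut from the trajectory $B$ consecutive blocks of length $b$, each followed by a gap of length $g$. Let $V_{ix}$ count $x$ in block $i$. For $0\le\zeta\le D$ and $1\le r\le D$, define
\[
\phi_{\zeta,r}(x)=\Lambda^{-r}\sum_{\substack{(i_1,\ldots,i_r)\in[B]^r\\ \text{distinct}}}\ \prod_{j=1}^r(V_{i_jx}\wedge\tau)\cdot\mathbf{1}\Big\{\sum_{i\notin\{i_1,\ldots,i_r\}}V_{ix}=\zeta\Big\}.
\]
Here $r$ blocks estimate the $r$-th power of a probability, and the other blocks identify the frequency class.

Call $v$ \emph{feasible} if $v_x=N_x/n$ whenever $N_x>D$, and the remaining entries lie in $[0,\Lambda/n]$ and sum to at most $1$. If $|\X|\le n^3$, the surrogate is a feasible minimizer of
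\[
\Psi(v)=\sum_{\zeta=0}^D\sum_{r=1}^D\Big|\sum_{x\in\X_\zeta}(nv_x/\Lambda)^r-\sum_{x\in\X}\phi_{\zeta,r}(x)\Big|.
\]
If $|\X|>n^3$, draw a uniformly random map $\psi:\X\to[n^3]$ and compute the surrogate $v'$ of the sequence $(\psi(X_i))$. When $\psi$ is injective on $\Seen$, set $v_x=v'_{\psi(x)}\ind{x\in\Seen}$. Otherwise set $v=0$.

\section{Main results}\label{sec:results}

We begin with a fixed mixing rate and no restriction on the alphabet.

\begin{theorem}\label{thm:main}
The optimal factor is $3/2$ for $\Pc_{\mathsf{iid}}$ and for every $\Pc_{\mu,\rho}$. More precisely:

\noindent(a) Take $\tau=\lceil\log\log n/\log(1/\rho)\rceil$. For $n\ge n_0(\mu,\rho)$ and every process in $\Pc_{\mu,\rho}$, the estimator~\eqref{eq:rule} satisfies
\[
\EE\,\TV(\pi,\qhat)\le\frac32\,\EE\,\OPT+C_{\mu,\rho}\sqrt{\frac{\log\log n}{\log n}} .
\]
(b) For every $\gamma<3/2$, we have $\liminf_n\Ec_n(\gamma;\Pc_{\mathsf{iid}})>0$.
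\end{theorem}

Part (b) shows that the factor-one theorem of~\cite{OS} has no analogue in total variation. Its proof uses alphabets of size at most $n\log n$, and it needs only one bit of the oracle's knowledge: there are two fixed natural estimators such that no estimator can compete with the better of them at a factor below $3/2$.

Next we let the mixing time and the alphabet size vary with $n$. Define
\[
\eta_0=1\wedge\sqrt{\frac{\tau k}{n\log n}},\qquad \eta_1=1\wedge\sqrt{\frac{\tau}{\log n}} .
\]

\begin{theorem}\label{thm:phase}
Let $k\ge n\ge n_0(\gamma)$, and write $\Ec_n(\gamma)=\Ec_n(\gamma;\Pc_n(\tau,k))$.

\noindent(a) If $1\le\gamma<3/2$, then $\Ec_n(\gamma)\asymp_\gamma\eta_0$.

\noindent(b) If $3/2\le\gamma<2$, then $\Ec_n(\gamma)\lesssim\eta_1$. If also $\tau\ge\tau_0(\gamma)$, then $\Ec_n(\gamma)\asymp_\gamma\eta_1$.
\end{theorem}

For $\tau=o(n^{1/3})$, factor $2$ is attainable by~\eqref{eq:source} and Lemma~\ref{lem:holdout}. In that range and for $k\ge n$, the optimal factor is therefore
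\[
\begin{cases}
1&\text{if }\tau k=o(n\log n),\\
3/2&\text{if }\tau=o(\log n)\text{ but }\tau k\ne o(n\log n),\\
2&\text{if }\tau\ne o(\log n).
\end{cases}
\]
The last case is consistent with Theorem~\ref{thm:main}. The class $\Pc_n(C\log n,k)$ contains processes that remain strongly dependent at lags of order $\log n$, which a fixed $\Pc_{\mu,\rho}$ excludes.

Beyond the second transition, the remainder can be found exactly.

\begin{theorem}\label{thm:curve}
(a) For every sample and every $\Mhat$, the equal split satisfies
\[
\TV(\pi,\qhat)\le2\,\OPT-\OPT^2+\TV(\Mhat,M^\pi).
\]
(b) Suppose that $k\ge n$, $\tau/\log n\to\infty$ and $\tau=o(n^{1/3})$. Then for every $\gamma\in[0,2]$,
\[
\lim_{n\to\infty}\Ec_n(\gamma;\Pc_n(\tau,k))=\frac{(2-\gamma)^2}{4}.
\]
\end{theorem}

The lines $y\mapsto\gamma y+(2-\gamma)^2/4$ are the tangents of $2y-y^2$ on $[0,1]$. Thus any concave function of $\OPT$ that some estimator guarantees with a vanishing remainder must dominate this curve. In particular, the minimax additive regret tends to $1/4$. The same curve appears in the many-class nearest neighbor bound of Cover and Hart~\cite{CH}.

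The upper bounds in Theorems~\ref{thm:main} and~\ref{thm:phase} rest on the following two results. The first is deterministic.

\begin{lemma}\label{lem:rule}
For every sample and every $v$, the rule~\eqref{eq:rule} satisfies $\TV(\pi,\qhat)\le\frac32\OPT+\frac52W_+(\pi,v)$.
\end{lemma}

\begin{proposition}\label{prop:upper}
Let $n\ge C$, $\tau\le\log n$ and $\alpha(g)\le n^{-5}$, and put $\bar\alpha=\sum_{s=\tau}^n\alpha(s)$. The surrogate satisfies $\EE\,W_+(\pi,v)\lesssim\eta_1+\bar\alpha$. If also $|\X|\le k$ and $n\le k\le(n\log n)/\tau$, then $\EE\,W_0(\pi,v)\lesssim\eta_0+\bar\alpha$.
\end{proposition}

All our lower bounds come from one family of processes, which we now describe.

\paragraph{The token process.}
Fix a distribution $p$ on $\X$ and intensities $U\in\mathbb{R}_+^\X$, and let $n'=n+\tau-1$. At each integer time, and for each $x$, independently create $\Poi(U_x/n')$ tokens labeled $x$. To generate $X_i$, pick a token uniformly among those created in $(i-\tau,i]$ and output its label. If there is none, call $i$ \emph{free} and draw $X_i$ from $p$.

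This process is stationary and ergodic, has $\alpha(\tau)=0$, and is i.i.d.\ when $\tau=1$. With $Z=\tau\|U\|_1/n'$, its marginal is
\begin{equation}\label{eq:marginal}
\pi=e^{-Z}p+\frac{1-e^{-Z}}{Z}\cdot\frac{\tau U}{n'},
\end{equation}
read as $p$ when $Z=0$. Let $F$ be the number of free times in $[n]$.

\paragraph{Designs.}
A \emph{design} consists of:
\begin{itemize}
\item a partition of $\X$ into groups $G_1,\ldots,G_J$ of sizes $K_j$, and a distribution $p$ that gives probability $p_j$ to each symbol of $G_j$;
\item numbers $z_j>0$ and $\epsilon_j\in(0,1]$;
\item a finite-valued random variable $H$ and laws $P_{j,h}$ on $[0,1]$, where for each $j$ there are at most two distinct laws and they have a common mean $m_j>0$;
\item points $t_{j,h}\in[0,1]$ with $\sum_jz_j\epsilon_j(t_{j,h}-m_j)=0$ for each $h$.
\end{itemize}
Let $\Theta_j$ have law $P_{j,H}$ given $H$, and define
\begin{gather*}
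u_j=\frac{n'z_j}{\tau K_j},\qquad \bar z=\sum_jz_j(1-\epsilon_j+\epsilon_jm_j),\qquad \kappa=\frac{1-e^{-\bar z}}{\bar z},\qquad s_j=\kappa z_j\epsilon_j,\\
\Pi_j(\theta)=e^{-\bar z}p_j+\frac{\kappa z_j}{K_j}(1-\epsilon_j+\epsilon_j\theta),\qquad \Delta=\operatorname{diam}\bigcup_j\Pi_j([0,1]).
\end{gather*}
Informally, the probabilities in group $j$ will be distributed as $\Pi_j(\Theta_j)$. The oracle knows $H$ and answers $\Pi_j(t_{j,H})$, while the data reveal almost nothing about $H$.

For $\delta\in(0,1)$, the design is \emph{$\delta$-admissible} if $\tau\le\log^2n$, $|\X|\le n^2$, $\sum_jz_j\le\log n$, and each group satisfies one of the following:
\begin{itemize}
\item[(A1)] $u_j\le\log n$ and $\epsilon_j^2u_j\le10^{-7}\delta^2/\log n$;
\item[(A2)] $P_{j,h}$ does not depend on $h$, and $\epsilon_j^2u_j\le\delta^2$.
\end{itemize}

\begin{proposition}\label{prop:lower}
Let $n\ge C$, take a $\delta$-admissible design, and put $\err=\delta\sum_jz_j\epsilon_j+n^{-1/3}$. There is a prior on $U$ under which the token process has the following properties.

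\noindent(a) There is a random vector $\pi^c$, with $\pi^c_x\in\Pi_j([0,1])$ for $x\in G_j$, such that
\[
\EE\|\pi-\pi^c\|_1+\EE|F/n-e^{-\bar z}|\lesssim\err .
\]
(b) Let $\ell_\omega(y)=|y|+\omega y$, where $\omega\in[-1,1]$. Every estimator satisfies
\[
2\,\EE\,\TV(\pi,\qhat)\ge\sum_js_j\min_{t\in[0,1]}\EE\,\ell_\omega(\Theta_j-t)-C\,\err .
\]
(c) For any map $\chi:\{0,\ldots,n\}\to[J]$, put $\mis=\Delta\cdot\EE\,\#\{x:x\notin G_{\chi(N_x)}\}$. Then
\[
2\,\EE\,\OPT\le\sum_js_j\,\EE|\Theta_j-t_{j,H}|+C\,\err+2\,\mis .
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

We first prove Lemma~\ref{lem:rule}, then derive the theorems from the propositions, and finally prove the propositions. Throughout, $n$ is sufficiently large.

\subsection{Proof of Lemma~\ref{lem:rule}}
Let $q^*$ attain $\OPT$. Write $w=W_+(\pi,v)$, $a=\Gamma_v(\qhat)$ and $a^*=\Gamma_v(q^*)$. For $q\in\Qn$, each coordinate of $\Gamma_\pi(q)-\Gamma_v(q)$ is at most $w$ in absolute value. Recall also that
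\begin{equation}\label{eq:two}
\TV(\pi,q)=\sum_x(q_x-\pi_x)_+=\sum_x(\pi_x-q_x)_+ .
\end{equation}
In particular, $a^*_1,a^*_2\le\OPT+w$.

Both $\qhat$ and $q^*$ are constant on $\X_0$. If $\qhat\le q^*$ there, use the first expression in~\eqref{eq:two}, and otherwise use the second. In either case the unseen symbols contribute no more for $\qhat$ than for $q^*$. Hence
\begin{equation}\label{eq:excess}
\TV(\pi,\qhat)-\OPT\le\max_{i=1,2}(a_i-a_i^*)+2w .
\end{equation}

The coordinates of $\Gamma_v$ are convex and nonnegative, and $\Qn$ is convex. So for $t\in[0,1]$,
\[
\|a\|_2\le\|\Gamma_v((1-t)\qhat+tq^*)\|_2\le\|(1-t)a+ta^*\|_2 .
\]
Letting $t\downarrow0$ gives $\langle a,a^*-a\rangle\ge0$. Equivalently, $\|a-a^*/2\|_2\le\|a^*\|_2/2$, and the right side is at most $(a_1^*+a_2^*)/2$. Therefore $a_1-a_1^*\le a_2^*/2$ and $a_2-a_2^*\le a_1^*/2$. Substituting in~\eqref{eq:excess} proves the lemma. \qed

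\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:phase}}

\paragraph{Upper bounds.}
In Theorem~\ref{thm:main}(a), we have $\alpha(g)\le n^{-5}$ and $\bar\alpha\le\mu/((1-\rho)\log n)$. The claim follows from Lemma~\ref{lem:rule} and Proposition~\ref{prop:upper}.

The upper bounds in Theorem~\ref{thm:phase} are trivial when the relevant $\eta_i$ equals $1$. Otherwise $\tau\le\log n$ and $\bar\alpha\le n^{-4}$, and part (b) follows in the same way. For part (a), let $\qhat$ minimize $\|v-q\|_1$ over $\Qn$. For every natural $q$, the quantities $\|v-q\|_1$ and $\|\pi-q\|_1$ differ by at most $W_0+W_+$. Hence $\TV(\pi,\qhat)\le\OPT+W_0+W_+$, and Proposition~\ref{prop:upper} applies.

\paragraph{Three shapes.}
Fix $\beta\in(0,1/4)$ and let $d=\beta/(2(1-\beta))$. For $h=\pm1$, let $P_h$ put mass $1-\beta$ at $\frac12-hd$ and mass $\beta$ at $\frac{1+h}2$. Let $P_0$ be uniform on $\{\frac12-d,\frac12+d\}$. All three laws have mean $\frac12$, and
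\[
\EE_{P_h}\big|\theta-(\tfrac12-hd)\big|=d,\qquad \EE_{P_0}\big|\theta-(\tfrac12\pm d)\big|=\min_t\EE_{P_0}|\theta-t|=d .
\]
The mixture $(P_1+P_{-1})/2$ is symmetric about $\frac12$, so under it
\[
\min_t\EE|\theta-t|=(1-\beta)d+\beta/2=2(1-\beta)d .
\]

Both designs below have $J=2$, $H$ uniform on $\{\pm1\}$, and $p$ uniform on $G_2$. They use $P_{1,h}=P_h$, $t_{1,h}=\frac12-hd$ and $t_{2,h}=\frac12+hd$. They also have $z_1\epsilon_1=z_2\epsilon_2$, which gives the required balance of the $t_{j,h}$. We choose $\beta$ and then $\delta$ small in terms of $\gamma$.

\paragraph{Lower bound for $1\le\gamma<3/2$.}
The class $\Pc_n(\tau,k)$ increases with $\tau$ and $k$. Replace $\tau$ by $\tau\wedge\lfloor\log n\rfloor$, and then $k$ by $k\wedge\lfloor(n\log n)/\tau\rfloor$. This keeps $k\ge n$, changes $\eta_0$ by at most a factor $2$, and ensures that $\eta_0^2=\tau k/(n\log n)$.

Choose $\beta$ with $3-2\beta>2\gamma$, and take
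\[
P_{2,h}=P_0,\quad z_1=z_2=1,\quad \epsilon_1=\epsilon_2=\epsilon:=\delta^5\eta_0,\quad K_1=\lfloor k/2\rfloor,\quad K_2=\lceil\epsilon^{3/2}n/\tau\rceil .
\]
Then $u_1\le6$, $\epsilon^2u_1\le6\delta^{10}/\log n$ and $\epsilon^2u_2\le2\delta^{5/2}$. So for small $\delta$, group 1 satisfies (A1), group 2 satisfies (A2), and $K_2\le K_1/32$. In particular $|\X|\le k$. We have $\bar z\le2$, so $s_1=s_2=\kappa\epsilon\ge2\epsilon/5$. Since $\eta_0\ge1/\sqrt{\log n}$, we also have $\err\le3\delta\epsilon$.

The two groups are well separated:
\[
\Pi_1([0,1])\subseteq\Big[0,\frac1{32K_2}\Big],\qquad \Pi_2([0,1])\subseteq\Big[\frac1{8K_2},\frac2{K_2}\Big].
\]
Let $\chi(\zeta)=2$ exactly when $\zeta/n\ge1/(16K_2)$. For a misclassified symbol, one of $|N_x/n-\pi_x|$ and $|\pi_x-\pi^c_x|$ is at least $1/(64K_2)$. By Lemma~\ref{lem:mix}(b), applied given $U$, and Proposition~\ref{prop:lower}(a),
\[
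\mis\lesssim K_2\,\EE\sum_x(N_x/n-\pi_x)^2+\EE\|\pi-\pi^c\|_1\lesssim\frac{\tau K_2}n+\err\lesssim\delta\epsilon .
\]
A supremum over processes is at least an average over the prior. Thus Proposition~\ref{prop:lower}(b,c), with $\omega=0$, gives
\[
2\,\Ec_n(\gamma)\ge s_1d\,\big(2(1-\beta)+1-2\gamma\big)-C\delta\epsilon\gtrsim_\gamma\eta_0
\]
for small $\delta$. This proves Theorem~\ref{thm:phase}(a). For $\tau=1$ and $k=\lfloor n\log n\rfloor$ the processes are i.i.d., which proves Theorem~\ref{thm:main}(b). The case $\gamma<1$ follows by monotonicity in $\gamma$.

\paragraph{Lower bound for $3/2\le\gamma<2$.}
Choose $\beta$ with $2(1-\beta)>\gamma$, and let $\tau_0=\delta^{-2}$. As above, we may assume $\tau_0\le\tau\le\log n$. With $\epsilon=\delta^2\eta_1$, take
\[
P_{2,h}=P_{-h},\quad z_1=2z_2=\tfrac23\log4,\quad \epsilon_1=\epsilon,\quad\epsilon_2=2\epsilon,\quad K_1=K_2=K:=\lceil\delta n\rceil .
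\]
Then $u_j\le2/(\delta\tau)\le2\delta$ and $\epsilon_j^2u_j\le8\delta^3/\log n$, so both groups satisfy (A1). Also $|\X|\le n$, $s_1=s_2\asymp\epsilon$ and $\err\le3\delta\epsilon$.

Here $\bar z=\log4-z_1\epsilon$. Hence $e^{-\bar z}$ and $\kappa z_2$ both equal $\frac14+O(\epsilon)$, while $\kappa z_1=\frac12+O(\epsilon)$. It follows that $K\Pi_j=\frac12+O(\epsilon)$ on $[0,1]$ for both groups, and so $\Delta\lesssim\epsilon/K$.

Although their probabilities nearly agree, the groups fall in different frequency classes. Let $\chi(\zeta)=1$ exactly when $\zeta=0$. A symbol of $G_1$ is seen only if it has a token, which by~\eqref{eq:meanU} below has probability at most $4u_1\le8\delta$. A symbol of $G_2$ is unseen with probability at most
\[
\EE(1-1/K)^F\le e^{-n/(8K)}+\PP(F<n/8)\lesssim\delta,
\]
by Proposition~\ref{prop:lower}(a). Thus $\mis\lesssim\delta\epsilon$, and
\[
2\,\Ec_n(\gamma)\ge s_1d\,\big(4(1-\beta)-2\gamma\big)-C\delta\epsilon\gtrsim_\gamma\eta_1
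\]
for small $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:curve}}

\paragraph{Part (a).}
Let $q^\pi$ be the equal split of $M^\pi$, and let $q^*$ attain $\OPT$. Put $M^*_\zeta=q^*(\X_\zeta)$ and $a_\zeta=\sum_{x\in\X_\zeta}\pi_x\wedge q^*_x$. Then $a_\zeta\le M^\pi_\zeta\wedge M^*_\zeta$ and $\sum_\zeta a_\zeta=1-\OPT$. If $M^*_\zeta>0$, then $q^\pi=(M^\pi_\zeta/M^*_\zeta)q^*$ on $\X_\zeta$, so
\[
\sum_{x\in\X_\zeta}\pi_x\wedge q^\pi_x\ge\frac{M^\pi_\zeta\wedge M^*_\zeta}{M^*_\zeta}\,a_\zeta\ge\frac{a_\zeta^2}{M^*_\zeta}.
\]
Summing and applying Cauchy--Schwarz gives $1-\TV(\pi,q^\pi)\ge(1-\OPT)^2$. Part (a) follows because $\TV(q^\pi,\qhat)=\TV(M^\pi,\Mhat)$.

\paragraph{Part (b).}
The upper bound follows from part (a), Lemma~\ref{lem:holdout}, and $2y-y^2\le\gamma y+(2-\gamma)^2/4$.

For the lower bound, we may assume $\tau\le\log^2n$. Let $L=\sqrt{\tau/\log n}$, which tends to infinity. Fix a rational $y=i/J\in(0,1)$, together with $\beta\in(0,1-y)$ and $\delta\in(0,1)$. In the rest of this proof, constants may depend on $J$ and $\beta$. Let $H$ be a uniformly random $i$-subset of $[J]$, and take
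\[
K_j=K:=\lfloor n/L\rfloor,\qquad p_j=\frac{2j}{J(J+1)K},\qquad z_j=\frac1{J\beta^2},\qquad\epsilon_j=1 .
\]
For $j\in h$, let $P_{j,h}$ be Bernoulli$(\beta)$ and set $t_{j,h}=0$. For $j\notin h$, set $t_{j,h}=\beta/(1-y)$, and let $P_{j,h}$ put mass $1-y$ at this point and mass $y$ at $0$.

All these laws have mean $\beta$, and $\sum_jt_{j,h}=J\beta$, so this is a design. It has $\bar z=1/\beta$ and $s_j=(1-e^{-1/\beta})/(J\beta)$. Since $u_j=O(1/(L\log n))$, for large $n$ it is $\delta$-admissible and has $|\X|\le n$.

A direct calculation gives $\EE|\Theta_j-t_{j,H}|=2y\beta$. Let $w=\PP(\Theta_j>0)=(1-y)^2+y\beta$, and choose $\omega=1-2w$. For $t\ge0$ we have $\EE(\Theta_j\wedge t)\le wt$, and therefore
\[
\EE\,\ell_\omega(\Theta_j-t)=\beta+t-2\,\EE(\Theta_j\wedge t)+\omega(\beta-t)\ge2\beta(1-w).
\]

Let $\chi(\zeta)$ be the index $j$ for which $ne^{-\bar z}p_j$ is nearest to $\zeta$. These centers have size and spacing of order $L$. By~\eqref{eq:meanU}, a symbol $x\in G_j$ has a token with probability $o(1)$. If it has none, then given the tokens, $N_x$ is Binomial$(F,p_j)$, with variance $O(L)$. By Chebyshev's inequality and Proposition~\ref{prop:lower}(a), it is misclassified with probability $O(\delta)+o(1)$. Since $\Delta=O(1/K)$, we get $\mis=O(\delta)+o(1)$. Proposition~\ref{prop:lower} now yields
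\[
\liminf_n\Ec_n(\gamma;\Pc_n(\tau,k))\ge(1-e^{-1/\beta})\big(2y-y^2-y\beta-\gamma y\big)-O(\delta).
\]
Let $\delta\to0$, then $\beta\to0$, and finally $y\to1-\gamma/2$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

Assume first that $|\X|\le n^3$. Let $\PP^*$ be the law under which the $B$ blocks are independent and keep their marginal laws. Put
\[
\bar N_x=\sum_{i=1}^B(V_{ix}\wedge\tau),\qquad \lambda_x=\EE\bar N_x\le n\pi_x .
\]
Call $x$ \emph{heavy} if $\lambda_x>\Lambda$, and \emph{light} otherwise. If $\phi_{\zeta,r}(x)\ne0$, then $\bar N_x\le\zeta+r\tau\le\Lambda/2$. Hence $0\le\phi_{\zeta,r}(x)\le1$ always.

Let $\Omega$ be the event that $\bar N_x>\Lambda/2$ for every heavy $x$. For such $x$, the Chernoff bound gives $\PP^*(\bar N_x\le\Lambda/2)\le e^{-\Lambda/(8\tau)}=n^{-2}$. There are at most $n$ heavy symbols, so Lemma~\ref{lem:mix}(c) gives $\PP(\Omega^c)\le2/n$. Since $W_0+W_+\le3$, we may ignore $\Omega^c$.

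We compare $v$ with the vector $v^\circ$ given by $v_x^\circ=\lambda_x/n$ if $N_x\le D$, and $v^\circ_x=N_x/n$ otherwise. On $\Omega$, this vector is feasible and heavy symbols do not contribute to $\Psi$.

\paragraph{Step 1: $v^\circ$ is close to $\pi$.}
Light symbols have $\pi_x\le n^{-3/4}$. Indeed, if $\pi_x>n^{-3/4}$, then
\[
\EE V_{1x}^2\le2gb\pi_x+b^2(\pi_x^2+n^{-5})\le2b\pi_x(g+b\pi_x).
\]
The second moment method then gives
\[
\lambda_x\ge B\,\PP(V_{1x}\ge1)\ge\frac{Bb\pi_x}{2(g+b\pi_x)}\gtrsim\frac{n^{1/4}}g,
\]
which exceeds $\Lambda$.

Next, $n\pi_x-\lambda_x=(n-Bb)\pi_x+B\,\EE(V_{1x}-\tau)_+$. The quantity $(V_{1x}-\tau)_+$ is at most the number of pairs of occurrences of $x$ in the block at distance at least $\tau$. Applying Lemma~\ref{lem:mix}(a) to the set of light symbols,
\[
\sum_{x\text{ light}}\Big(\pi_x-\frac{\lambda_x}n\Big)\le\frac{B(g+1)}n+\sum_{s=\tau}^b\big(n^{-3/4}+4\alpha(s)\big)\lesssim n^{-1/4}+\bar\alpha .
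\]
Lemma~\ref{lem:mix}(b) handles the symbols with $N_x>D$. Altogether,
\begin{equation}\label{eq:step1}
\EE\big[\|\pi-v^\circ\|_1\mathbf 1_\Omega\big]\lesssim\eta_1+\bar\alpha .
\end{equation}

\paragraph{Step 2: $\Psi(v^\circ)$ is small.}
Fix $\zeta$ and $r$. For light $x$, define
\[
e_x=\phi_{\zeta,r}(x)-(\lambda_x/\Lambda)^r\,\mathbf 1\Big\{\sum_iV_{ix}=\zeta\Big\}\in[-1,1],\qquad Y=\sum_{x\text{ light}}e_x .
\]
At most $B(g+1)$ symbols occur outside the blocks. So on $\Omega$, the $(\zeta,r)$ term of $\Psi(v^\circ)$ is at most $|Y|+B(g+1)$.

Under $\PP^*$,
\[
\EE^*\phi_{\zeta,r}(x)=\frac{B(B-1)\cdots(B-r+1)}{B^r}\Big(\frac{\lambda_x}\Lambda\Big)^r\,\PP^*\Big(\sum_{i>r}V_{ix}=\zeta\Big).
\]
Since $\PP^*(V_{ix}\ne0)\le\Lambda/B$, we get $|\EE^*e_x|\le(\lambda_x/\Lambda)(r^2+r\Lambda)/B$. Hence $|\EE^*Y|\le2Dn/B$. Resampling one block changes at most $2b$ of the $e_x$, each by at most $2$. The Efron--Stein inequality gives $\var^*(Y)\le8Bb^2$. Thus $\EE^*Y^2\lesssim n^{3/2}$.

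The product $e_xe_y$ depends on block $i$ only through $(V_{ix}\wedge g,V_{iy}\wedge g)$. By Lemma~\ref{lem:mix}(c),
\[
|\EE Y^2-\EE^*Y^2|\le2|\X|^2B(g+1)^2n^{-5}\lesssim g^2n^{3/2}.
\]
We conclude that
\begin{equation}\label{eq:step2}
\EE[\Psi(v^\circ)\mathbf 1_\Omega]\lesssim D^2g\,n^{3/4}.
\end{equation}

\paragraph{Step 3: from moments to Lipschitz functions.}
Let $f$ be $1$-Lipschitz on $[0,1]$ with $f(0)=0$. By Timan's theorem~\cite[Chapter~8]{DL}, there is a polynomial $Q$ of degree at most $D$ with
\[
|f(y)-Q(y)|\le C\big(\sqrt y/D+1/D^2\big)\qquad\text{for }y\in[0,1].
\]
In particular $|Q|\le C$ on $[0,1]$. Bernstein's growth bound~\cite[Chapter~4]{DL} then gives $|Q|\le C(3+\sqrt{10})^D$ on the complex unit circle. By Cauchy's estimate, every coefficient of $Q$ is at most $C7^D\le Cn^{1/16}$ in absolute value.

Work on $\Omega$, where $\Psi(v)\le\Psi(v^\circ)$. Let $\mathcal I\subseteq\{0,\ldots,D\}$ index classes that together contain at most $m$ symbols. On each such class, rescale the test function in $W_\zeta$ from $[0,\Lambda/n]$ to $[0,1]$ and replace it by $Q$. The constant terms cancel, and the moment differences total at most $2\Psi(v^\circ)$. By feasibility and Cauchy--Schwarz, the sums of $\sqrt{v_x}$ and of $\sqrt{v^\circ_x}$ over these classes are at most $\sqrt m$. Therefore
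\[
\sum_{\zeta\in\mathcal I}W_\zeta(v^\circ,v)\lesssim\Lambda n^{-15/16}\,\Psi(v^\circ)+\sqrt{\frac{\Lambda m}{nD^2}}+\frac{\Lambda m}{nD^2}.
\]
By~\eqref{eq:step2}, the first term contributes $O(n^{-1/8})$ in expectation. Moreover $\Lambda/D^2\asymp\tau/\log n$, and $v=v^\circ$ on the classes with $\zeta>D$. Take $\mathcal I=[D]$ and $m=n$ for $W_+$, and take $\mathcal I=\{0\}$ and $m=k$ for $W_0$. Together with~\eqref{eq:step1}, this proves both bounds.

\paragraph{Step 4: large alphabets.}
Suppose $|\X|>n^3$. Only the bound on $W_+$ is claimed in this case. Given $\psi$, the process $(\psi(X_i))$ is stationary, with some marginal $\pi'$ and with mixing coefficients no larger than $\alpha$. If $\psi$ is injective on $\Seen$, it maps each seen class bijectively to the corresponding class of the new sequence. Then
\[
W_+(\pi,v)\le W_+(\pi',v')+\sum_{x\in\Seen}(\pi'_{\psi(x)}-\pi_x).
\]
Given $X^n$, the last sum has mean at most $n^{-2}$, and injectivity fails with probability at most $1/n$. The result follows from the case already proved. \qed

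\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{The prior.}
Let $R=\lceil20\log n\rceil$. For a group satisfying (A2), put $\widetilde P_{j,h}=P_{j,h}$. For any other group, apply Lemma~\ref{lem:match} to its two laws with $\epsilon=\epsilon_j$, and call the results $\widetilde P_{j,h}$. If the group has only one law, leave it unchanged. Given $H$, draw $\theta_x\sim\widetilde P_{j,H}$ independently for all $j$ and $x\in G_j$, and set
\[
U_x=u_j(1-\epsilon_j+\epsilon_j\theta_x)\ge0 .
\]
Under (A1), we have $U_x\le u_j+\epsilon_j^2u_j(48R/\delta)^2\le2\log n$.

Let $T_x$ count the tokens labeled $x$ that are created at times $2-\tau,\ldots,n$. These are the only tokens that affect $X^n$, and $T_x\sim\Poi(U_x)$ given $U$. In every group,
\begin{equation}\label{eq:meanU}
\PP(T_x\ge1\mid H)\le\EE[U_x\mid H]\le(1+3\delta)u_j\le4u_j .
\end{equation}

\paragraph{Part (a).}
Given $H$, the variance of $U_x$ is at most $8u_j\log n$ under (A1), and at most $\epsilon_j^2u_j^2\le u_j$ under (A2). Hence
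\[
\var(Z\mid H)\le\frac{8\tau\log n}{n'}\sum_jz_j\le\frac{8\log^4n}n,\qquad\big|\EE[Z\mid H]-\bar z\big|\le3\delta\sum_jz_j\epsilon_j .
\]
So $\EE|Z-\bar z|\lesssim\err$. By~\eqref{eq:marginal},
\[
\sum_j\sum_{x\in G_j}|\pi_x-\Pi_j(\theta_x)|\le|e^{-Z}-e^{-\bar z}|+|1-e^{-Z}-\kappa Z|\le2|Z-\bar z| .
\]
Let $\theta_x^c$ be $\theta_x$ clipped to $[0,1]$, and put $\pi^c_x=\Pi_j(\theta^c_x)$. The map $\Pi_j$ has slope $s_j/K_j$, and $\EE|\theta_x-\theta_x^c|\le3\delta$. This gives $\EE\|\pi-\pi^c\|_1\lesssim\err$. Finally, given $U$, the variable $F$ has mean $ne^{-Z}$ and variance at most $2\tau n$, which proves the remaining bound.

\paragraph{Part (b).}
Both $\pi$ and $\qhat$ sum to one, so $2\,\TV(\pi,\qhat)=\sum_x\ell_\omega(\pi_x-\qhat_x)$. For $x\in G_j$, let $\widehat\theta_x$ be $\Pi_j^{-1}(\qhat_x)$ clipped to $[0,1]$. The function $\ell_\omega$ is nonnegative, positively homogeneous and $2$-Lipschitz. Therefore
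\begin{equation}\label{eq:pinball}
2\,\TV(\pi,\qhat)\ge\sum_j\frac{s_j}{K_j}\sum_{x\in G_j}\ell_\omega(\theta_x^c-\widehat\theta_x)-2\|\pi-\pi^c\|_1 .
\end{equation}
Given $T=(T_y)_{y\in\X}$, the creation times of the tokens are independent and uniform, whatever the value of $(H,\theta)$. Thus $\widehat\theta_x$ is a function of $T$ and independent randomness.

Fix $x\in G_j$. Given $H$, the pairs $(\theta_y,T_y)$ are independent. We modify the law of $(H,\theta_x,T)$ in three steps, recording the cost of each in total variation.
\begin{enumerate}
\item Draw $\theta_x$ from $P_{j,H}$ instead of $\widetilde P_{j,H}$. This costs at most $3\delta$.
\item Draw $T_x$ from $\Poi(u_j)$. The Hellinger bound gives $\TV(\Poi(a),\Poi(a'))\le|\sqrt a-\sqrt{a'}|$. As $\theta_x$ now lies in $[0,1]$, this step costs at most $\epsilon_j\sqrt{u_j}\le\delta$.
\item For each $y\ne x$, draw $T_y$ from its law under one fixed value of $H$. Under (A2) this is free. Under (A1), the two laws of $U_y$ are supported on $[0,2\log n]$ and share $R$ moments. Expanding $e^{-u}u^i/i!$ in powers of $u$ and summing over $i$ bounds the cost by
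\[
\sum_{s>R}\frac{(4\log n)^s}{s!}\le2^{-R}n^8\le n^{-5}.
\]
The total over $y$ is at most $n^{-3}$.
\end{enumerate}
After these steps, $\theta_x$ has the law of $\Theta_j$ and is independent of $T$. Since the loss lies in $[0,2]$,
\[
\EE\,\ell_\omega(\theta_x^c-\widehat\theta_x)\ge\min_{t\in[0,1]}\EE\,\ell_\omega(\Theta_j-t)-C(\delta+n^{-3}).
\]
Substituting in~\eqref{eq:pinball} and using part (a) proves the claim.

\paragraph{Part (c).}
Put $\bar q_x=\Pi_j(t_{j,H})$ for $x\in G_j$. By the balance condition, $\sum_x\bar q_x=e^{-\bar z}+\kappa\bar z=1$. Part (a) and Lemma~\ref{lem:match} give
\[
\EE\|\pi-\bar q\|_1\le\sum_js_j\,\EE|\Theta_j-t_{j,H}|+C\,\err .
\]
Now put $q_x=\Pi_{\chi(N_x)}(t_{\chi(N_x),H})$. This vector is nonnegative, is constant on frequency classes, and satisfies $\EE\|q-\bar q\|_1\le\mis$. Normalize it, using the uniform distribution if $q=0$. This moves it by $|\,\|q\|_1-1|\le\|q-\bar q\|_1$ and produces an element of $\Qn$ that depends only on $H$ and the counts. \qed

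\section{Discussion}

The factor $2$ in the oracle inequality of~\cite{NMP} can be lowered to $3/2$, and no further, for any fixed exponential mixing rate. It cannot be lowered at all once strong dependence may persist for order $\log n$ steps.

We have not shown that the remainder in Theorem~\ref{thm:main}(a) is optimal, and the lower bound in Theorem~\ref{thm:phase}(b) requires $\tau$ to exceed a constant. We also make no claim about running time: the projection rule is convex, but the surrogate is defined by a nonconvex program. Finally, it would be interesting to find the i.i.d.\ counterpart of the curve $2y-y^2$, that is, the limiting value of $\Ec_n(\gamma;\Pc_{\mathsf{iid}})$ for $\gamma<3/2$.

\appendix
\section{Auxiliary lemmas}

\subsection{Matching moments}

The next lemma shows that a small perturbation can hide everything about a law except its mean.

\begin{lemma}\label{lem:match}
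Let $P,Q$ be laws on $[0,1]$ with the same mean. Let $\delta\in(0,1)$, $\epsilon\in(0,1]$ and $R\in\mathbb N$. There are laws $\widetilde P,\widetilde Q$ on $I=[1-1/\epsilon,\ 1+\epsilon(48R/\delta)^2]$ with the same first $R$ moments, such that
\[
\int(1+|y|)\,d|\widetilde P-P|\le3\delta\qquad\text{and}\qquad\int(1+|y|)\,d|\widetilde Q-Q|\le3\delta .
\]
\end{lemma}
\begin{proof}
Write $I=[-a,a']$, so that $(a+1)(a'-1)=(48R/\delta)^2$. Let $f$ be a polynomial of degree at most $R$ with $|f(y)|\le1+|y|$ on $I$. Put $f_1(y)=(f(y)-f(0))/y$ and $A=\max_I|f_1|$. Bernstein's inequality~\cite[Chapter~4]{DL} states that $|f_1'(y)|\le RA/\sqrt{(y+a)(a'-y)}$. Hence the oscillation of $f_1$ on $I\cap[-1,1]$ is at most
\[
\frac{RA}{\sqrt{a'-1}}\int_{-(a\wedge1)}^1\frac{dy}{\sqrt{y+a}}\le\frac{4RA}{\sqrt{(a+1)(a'-1)}}=\frac{\delta A}{12}.
\]
We also have $|f_1(y)|\le3$ for $y\in I$ with $|y|\ge1$, including $y=1$. So $A\le3+A/12$, and thus $A\le6$. As the means agree,
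\[
\Big|\int f\,d(P-Q)\Big|=\Big|\int y\,\big(f_1(y)-f_1(0)\big)\,d(P-Q)\Big|\le\delta .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $I$ with $\int(1+|y|)\,d|\sigma|\le\delta$ that agrees with $P-Q$ on polynomials of degree at most $R$. Its positive and negative parts have the same mass $w\le\delta$. Take $\widetilde P=(P+\sigma^-)/(1+w)$ and $\widetilde Q=(Q+\sigma^+)/(1+w)$.
\end{proof}

\subsection{Consequences of $\alpha$-mixing}

We use the standard covariance inequality~\cite[Section~1.2]{Dou}: if $Y$ and $Y'$ are bounded functions of the past and of the future at lag $s$, then $|\operatorname{cov}(Y,Y')|\le4\alpha(s)\|Y\|_\infty\|Y'\|_\infty$.

\begin{lemma}\label{lem:mix}
(a) For $A\subseteq\X$ and $s\ge1$, we have $\PP(X_1=X_{1+s}\in A)\le\sum_{x\in A}\pi_x^2+4\alpha(s)$.

\noindent(b) With $\bar\alpha=\sum_{s=\tau}^n\alpha(s)$, we have $\sum_x\var(N_x)\le n(2\tau+8\bar\alpha)$. Consequently, for $L\ge1$,
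\[
\EE\sum_{x:N_x>L}|\pi_x-N_x/n|\le\sqrt{(2\tau+8\bar\alpha)/L}.
\]
(c) Let $Y_1,\ldots,Y_B$ be functions of successive blocks separated by lag at least $g$, each taking at most $m$ values. Their joint law is within $Bm\,\alpha(g)$ in total variation of the product of their marginals.
\end{lemma}
\begin{proof}
For (a), let $(\xi_x)_{x\in A}$ be independent uniform signs, and put $\xi_x=0$ off $A$. The average over $\xi$ of $\operatorname{cov}(\xi_{X_1},\xi_{X_{1+s}})$ equals $\PP(X_1=X_{1+s}\in A)-\sum_{x\in A}\pi_x^2$. Apply the covariance inequality.

For (b), write $\sum_x\var(N_x)=\sum_{i,j\in[n]}\big(\PP(X_i=X_j)-\sum_x\pi_x^2\big)$, and use (a) when $|i-j|\ge\tau$. The second bound follows from Cauchy--Schwarz, since at most $n/L$ symbols have $N_x>L$.

For (c), split any event determined by $(Y_1,\ldots,Y_i)$ according to the value of $Y_i$. This writes it as a disjoint union of at most $m$ product events. Making $Y_i$ independent of its predecessors therefore costs at most $m\,\alpha(g)$. Sum over $i$.
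\end{proof}

\begin{lemma}\label{lem:holdout}
There is an estimator with $\EE\,\TV(\Mhat,M^\pi)\lesssim(\tau^3/n)^{1/7}$ on $\Pc_n(\tau,\infty)$.
\end{lemma}
\begin{proof}
Let $\epsilon=(\tau^3/n)^{1/7}$, which we may assume is small. Put $L=\lceil\tau/\epsilon^2\rceil$ and $m=\lceil\tau^2/\epsilon^4\rceil$, so that $mL\lesssim\epsilon n$ and $m+\tau\le2m\le n/2$. Let $N'_x$ count $x$ among the first $n-m-\tau$ observations, and let $A_\zeta=\{x:N'_x=\zeta\}$. Let $\widehat p$ be the empirical distribution of the last $m$ observations.

Estimate $M^\pi_\zeta$ by $\widehat p(A_\zeta)$ for $\zeta\le L$, and by $\zeta|\X_\zeta|/n$ otherwise. Let $\Mhat$ be an $\ell_1$-nearest probability vector supported on the nonempty classes; this at most doubles the error. By Lemma~\ref{lem:mix}(b), the classes with $\zeta>L$ contribute $O(\epsilon)$.

Next, $\sum_{\zeta\le L}|\pi(A_\zeta)-M^\pi_\zeta|\le2\pi\{x:N'_x\le L,\ N'_x\ne N_x\}$. Symbols with $\pi_x\le4L/n$ contribute $O(mL/n)$ in expectation, by a union bound. For any other symbol, Chebyshev's inequality gives $\pi_x\PP(N'_x\le L)\le4\var(N'_x)/(nL)$, and these terms sum to $O(\tau/L)$. Both contributions are $O(\epsilon)$.

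Finally, let $\nu=\widehat p-\pi$. For a fixed set $A$, we have $\EE\,\nu(A)^2\le2\tau\pi(A)/m+n^{-5}$. Now let $A$ be $A_\zeta$ with $\zeta\ge1$, or the complement of $A_0$, so that $|A|\le n$. With independent uniform sign vectors $\xi,\xi'$,
\[
\nu(A)^2=\EE_{\xi,\xi'}\big[\langle\xi,\mathbf 1_A\rangle\langle\xi',\mathbf 1_A\rangle\cdot\langle\xi,\nu\rangle\langle\xi',\nu\rangle\big].
\]
By the covariance inequality, treating $A$ and $\nu$ as independent changes $\EE\,\nu(A)^2$ by at most $16n^{-3}$. Since $\nu(A_0)=-\nu(\X\setminus A_0)$, we obtain $\sum_{\zeta\le L}\EE\,\nu(A_\zeta)^2\lesssim\tau/m$. Hence $\sum_{\zeta\le L}\EE|\nu(A_\zeta)|\lesssim\sqrt{L\tau/m}\lesssim\epsilon$.
\end{proof}

\end{document}
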